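# Collaborative PAC Learning Without Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

In collaborative PAC learning, $k$ players pool their samples so that each obtains a classifier that is accurate on its own distribution. The best known algorithms use about $\ln k$ times as many samples as a single player. We show that this overhead disappears when the players are sampled in the right proportions.

The result holds for every bounded loss and every learner, treated as a black box. Suppose the learner needs $m$ samples on one distribution to fail with probability at most $\exp(-k^{1+o(1)})$. Then, for any $\gamma>0$ and any $k$ distributions, there is a mixture from which $(1+\gamma)m$ samples, plus an additive term nearly linear in $k$, yield one predictor that is accurate for all players simultaneously with high probability. The samples are drawn in one round. The mixture depends on the instance and is obtained from a fixed-point theorem. For a class of VC dimension $d$, constant confidence, and $k\le d^{0.99}$ players, this gives $O(d/\epsilon)$ samples in total, the same order as for one player.

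## 1 Introduction

A joint study usually begins with a recruitment plan. When $k$ hospitals agree to build a diagnostic model, they first settle how many patients each will enroll. Likewise, the builders of a language model settle what fraction of the training set comes from each source. In both cases the model should work for *every* source, and the plan determines the cost. How cheap can the best plan be?

Blum, Haghtalab, Procaccia, and Qiao [4] formalized this task as *collaborative PAC learning*. They called the ratio between its sample complexity and that of one player the *overhead*. In the *personalized* setting each player may receive a different predictor, and in the *centralized* setting all receive the same one. In both settings, adaptive sampling achieves overhead $O(\ln k)$ [4, 6, 13].

Two things could cause this overhead. An algorithm has to discover which players are worth sampling. Even with that knowledge, it has to meet $k$ accuracy requirements at once, and the usual way to do so is to repeat the learning process $\ln k$ times.

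Section 4.2 of [4] offers a model that separates these causes: the number of samples from each player is fixed in advance, but may depend on the distributions. The result proved there is negative. If every consistent hypothesis must be accurate, then even the best allocation has overhead $\Omega(k)$. We show that with a suitable learning rule, the best allocation has overhead $1+o(1)$. Thus, whenever the dimension dominates the number of players, any overhead is the cost of finding the allocation.

### 1.1 Overview of Results

In Section 3 we convert an arbitrary single-distribution learner into a collaborative one. The sample size grows by a factor $1+\gamma$, for any fixed $\gamma>0$, plus an additive term that does not depend on the learner. As a function of $k$, this term is $k\,\mathrm{polylog}(k)$ in the personalized setting (Theorem 3.2) and $k^{1+o(1)}$ in the centralized setting (Theorem 3.4, our main result). For VC classes, the centralized bounds are as follows (Corollary 3.8).

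| | Best known, adaptive sampling | Best mixture, one round |
|---|---|---|
| Realizable | $O\big((d+k)\ln(k/\delta)/\epsilon\big)$ [6] | $O\big((d+k^{1+o(1)}\ln\frac2\delta)/\epsilon\big)$ |
| Agnostic | $(d+k)\epsilon^{-2}\cdot\mathrm{polylog}$ [18] | $O\big((d+k^{1+o(1)}\ln\frac2{\epsilon\delta})/\epsilon^2\big)$ |

The conversion uses no structure of the learning problem, so it applies equally to multiclass prediction and bounded regression. It also preserves the leading constant of the single-player bound.

In Section 4 we prove two lower bounds. The $d/\epsilon$ term is necessary under every allocation. Moreover, for general learning problems, constant overhead is impossible once $k\ln k$ is much larger than the dimension.

Our results concern the amount of data that collaboration requires. We prove that a good mixture exists, but do not claim that it can be found from equally few samples. Our rules also make exponentially many calls to the learner.

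### 1.2 Related Work

Chen, Zhang, and Zhou [6] and Nguyen and Zakynthinou [13] reduced the centralized overhead of [4] from $O(\ln^2k)$ to $O(\ln k)$. Haghtalab, Jordan, and Zhao [7] treated the agnostic problem for finite classes. Zhang et al. [18] and Peng [14] obtained nearly optimal agnostic rates for VC classes.

These algorithms choose their own allocations. For such algorithms, [6] states an $\Omega(d\ln k/\epsilon)$ lower bound, while Awasthi, Haghtalab, and Zhao [2] list the necessity of a $d\ln k$ term in the agnostic rate as an open problem. Our results show that, for large $d$, any such lower bound must exploit ignorance of the allocation. The same applies to the lower bounds for few rounds of Haghtalab, Montasser, and Qiao [8].

Instance-dependent allocations also appear in work on incentives. Blum, Haghtalab, Phillips, and Shao [3] use Brouwer's theorem to obtain equilibrium contributions. Procaccia, Shao, and Shapira [15] approximate the cheapest allocation for worst-case empirical risk minimization. In practice, methods such as DoReMi [17] search for one mixture and then train on it.

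Our main tool couples many rare events one coordinate at a time. This technique comes from Marton's transportation inequalities [11], and the statement is related to reverse hypercontractivity [12]. We also use PAC-Bayesian change of measure [5] and the variational formula for conditional value at risk [16]. Distributions over players with bounded density were used earlier in [2].

## 2 Model

A learning problem consists of examples $z$, hypotheses $f$, and a function $\mathrm{loss}(f,z)\in[0,1]$. A *predictor* is a finitely supported distribution over hypotheses, and its loss is the expected loss. All maps are assumed measurable.

There are $k\ge2$ players with distributions $D_1,\dots,D_k$. We write $\mathrm{err}_i(f)$ for the expected loss on $D_i$. For $w$ in the probability simplex $\Delta\subset\mathbb R^k$, let $D_w=\sum_iw_iD_i$ and $\mathrm{err}_w=\sum_iw_i\,\mathrm{err}_i$. Inequalities between vectors are coordinatewise.

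**The base learner.** A possibly randomized learner $\mathcal A$ maps $m$ examples to a predictor. It is *$(\tau,t)$-good* if

$$\Pr_{S\sim D_w^m}\big[\mathrm{err}_w(\mathcal A(S))>\tau\big]\le e^{-t}\qquad\text{for every }w\in\Delta .$$

Let $\mathcal F$ be a binary class of VC dimension $d$. In the realizable case, some learner is $(\epsilon,t)$-good with $m=O((d+t)/\epsilon)$ [9]. In the agnostic case, empirical risk minimization is $(\mathrm{OPT}+\epsilon,t)$-good with $m=O((d+t)/\epsilon^2)$ [1], where $\mathrm{OPT}=\inf_{f\in\mathcal F}\max_i\mathrm{err}_i(f)$.

**One-round rules.** A *record* from the mixture $q\in\Delta$ consists of a tag $i\sim q$, an example $z\sim D_i$, and two independent uniform seeds in $[0,1]$. Its law is denoted $P_q$. A rule receives $N$ independent records and is told neither $q$ nor $\tau$. The seeds only serve to make our rules deterministic functions of their records. The first is used for rejection sampling, and $\mathcal A$ takes its coins from the second seed of its first record.

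If a rule succeeds with probability $1-\delta$ under $P_q^N$, then by averaging it does so conditionally on some vector $(m_1,\dots,m_k)$ of tag counts. The rule can shuffle its input, so our upper bounds also hold for the deterministic allocations of [4, Section 4.2].

**Partial samples.** A *partial sample* is a sequence of records in which some entries are erased, that is, replaced by $*$. To run a procedure on a partial sample, we give it as many of the first surviving records as it needs. If too few survive, it returns a fixed default predictor.

**Standard facts.** For probability measures $\mu,\nu$ and a random variable $X$,

$$\mathbb E_\mu X\le \mathrm{KL}(\mu\|\nu)+\ln\mathbb E_\nu e^X. \tag{1}$$

Taking $X=K\mathbf 1_E$ with $K>0$ gives

$$\nu(E)\le e^{-K}\ \Longrightarrow\ \mu(E)\le(\mathrm{KL}(\mu\|\nu)+\ln2)/K. \tag{2}$$

If $X$ is a sum of independent $[0,1]$-valued variables, then

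$$\mathbb E\exp\big(\eta X-(e^\eta-1)\mathbb EX\big)\le1\qquad\text{for all }\eta\in\mathbb R. \tag{3}$$

The case $\eta=1$ gives the *survival bound*: if each of $\lceil(n+t)/(1-2p)\rceil$ records is erased independently with probability $p<1/2$, then at least $n$ survive, except with probability $e^{-t}$.

Finally, the KKM lemma [10] states that closed sets $C_1,\dots,C_k\subseteq\Delta$ have a common point if every $q\in\Delta$ lies in some $C_i$ with $q_i>0$.

## 3 Sample Complexity Upper Bounds

The KKM lemma alone gives a mixture on which the base learner has small *expected* error for each player. Satisfying all players at once would then seem to require $\ln k$ independent runs. Instead, we rerun the learner on subsamples of a single sample, each retaining almost all of it.

The difficulty is that the sample may lack a few rare examples that the learner needs for some player, and no subsample can restore them. We show that this cannot be a significant risk for all players. If each player had its own family of unlucky samples, one could choose a sample from each family so that they share a large subsample. That subsample would look nearly i.i.d., so the learner would succeed on it for some player.

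### 3.1 Coupling Rare Events

Fix a distribution $P$. For $0\le\rho'\le\rho\le1$, let $\mathsf M_{\rho,\rho'}$ be the following law of a pair $(s,s')$ of partial samples of length $n$. The coordinates are independent. Each equals $(z,z)$, $(z,*)$, or $(*,*)$ with probability $\rho'$, $\rho-\rho'$, or $1-\rho$ respectively, where $z\sim P$. Thus $s'$ retains each surviving entry of $s$ with probability $\rho'/\rho$.

**Lemma 3.1.** Take a finite rooted tree with all leaves at depth $r\ge1$. Let $0<\theta<1/r$ and $\rho_l=1-(r-l)\theta$. Give each leaf $j$ an event $B_j$ with $P^n(B_j)\ge e^{-L}$. Then there are jointly distributed partial samples $s_g$, one for each node $g$, such that:

1. For every leaf $j$, the sample $s_j$ has no erasures and lies in $B_j$ almost surely.
2. If $g$ has depth $l\ge1$ and its parent $p$ has $|p|$ leaves below it, then
$$\mathrm{KL}\big(\mathrm{law}(s_g,s_p)\,\big\|\,\mathsf M_{\rho_l,\rho_{l-1}}\big)\le 6|p|L/\theta^3 .$$

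The proof is in Appendix A. What matters is that the bound is linear in the number of events and independent of $n$.

### 3.2 Personalized Setting

We place the players at the leaves of a binary tree. The root runs $\mathcal A$. Every other node reruns its parent's procedure on subsamples and favors the outputs that do well for its own players. Lemma 3.1 charges a node in proportion to the number of players below its parent, so each level costs $\tilde O(k)$ in total.

Given $\gamma,\alpha,\beta,\delta\in(0,1)$, set

$$r=\lceil\log_2k\rceil,\quad\theta=\frac{\gamma}{4r},\quad\eta=\frac{\alpha}{2r},\quad L=\ln\frac k\delta,\quad t=\frac{13kL}{\theta^3},\quad v=\Big\lceil\frac{32rt}{\eta\beta}\Big\rceil .$$

The tree has $k$ leaves, all at depth $r$, and each node has at most two children. Let $\rho_l$ be as in Lemma 3.1.

---

**Algorithm 1** PERSONALIZED RULE

Divide the records into block $0$, of size $\lceil(m+t)/(1-\gamma/2)\rceil$, and blocks $1,\dots,r$, each of size $v$. For each node $g$ and partial sample $s$, define a distribution $F_g(s)$ over predictors.

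- At the root, it is the point mass on the output of $\mathcal A$ on block $0$ of $s$.
- At a node $g$ of depth $l\ge1$ with parent $p$:
  1. Let $\pi_g(s)$ be the law of $f\sim F_p(s')$, where $s'$ retains each surviving entry of $s$ independently with probability $\rho_{l-1}/\rho_l$.
  2. Let $X_g(f,s)$ be the total loss of $f$ on the surviving records of block $l$ whose tags lie below $g$.
  3. Let $F_g(s)$ be $\pi_g(s)$ reweighted by $e^{-\eta X_g(f,s)}$ and normalized.

On input $S$, **return** to player $i$ the mean $f_i$ of $F_i(S)$.

---

**Theorem 3.2.** Algorithm 1 has $t=O(\gamma^{-3}k\ln^3(k)\ln(k/\delta))$ and uses

$$N\le(1+\gamma)m+O\Big(\frac{t\ln^3k}{\alpha\beta}\Big)$$

records. If $\mathcal A$ is $(\tau,t)$-good, then there is a mixture $q$ under which, with probability at least $1-\delta$, every player $i$ has $\mathrm{err}_i(f_i)\le(1+\alpha)\tau+\beta$.

Say that player $i$ *fails* if this inequality is violated.

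**Lemma 3.3.** If $\mathcal A$ is $(\tau,t)$-good, then under every mixture $q$, some player with $q_i>0$ fails with probability less than $\delta/k$.

*Proof.* Suppose not. Apply Lemma 3.1 to $P_q$, taking $B_i$ to be the failure event of player $i$ if $q_i>0$, and the whole space otherwise.

Let $G$ be the event that the root's output on $s_{\rm root}$ has $\mathrm{err}_q\le\tau$. For i.i.d. records erased independently with probability $1-\rho_0=\gamma/4$, the complement of $G$ has probability at most $2e^{-t}$, by goodness and the survival bound. The law of $s_{\rm root}$ has divergence at most $6t/13$ from that law. Hence (2) gives $\Pr[G]\ge1/2$.

From now on, condition the coupling on $G$. For any random variable $Y$ and law $\nu$, the chain rule gives

$$\Pr[G]\cdot\mathrm{KL}(\mathrm{law}(Y\mid G)\|\nu)\le\mathrm{KL}(\mathrm{law}(Y)\|\nu)+I(Y;\mathbf 1_G),$$

and the mutual information is at most $\ln2$. So the conclusions of Lemma 3.1 still hold, with the bound $K_p=13|p|L/\theta^3$.

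Fix a node $g$ of depth $l\ge1$ with parent $p$. Let $e_g(f)=\sum_{i\text{ below }g}q_i\,\mathrm{err}_i(f)$. Consider three laws of a pair $(s,f)$:

- $\nu_0$: draw $(s,s')\sim\mathsf M_{\rho_l,\rho_{l-1}}$ and $f\sim F_p(s')$;
- $\nu_1$: take $s=s_g$ and $f\sim F_g(s_g)$;
- $\nu_2$: take $s=s_g$ and $f\sim F_p(s_p)$.

Data processing gives $\mathrm{KL}(\nu_2\|\nu_0)\le K_p$. Since $F_p$ reads only blocks $0,\dots,l-1$, block $l$ is independent of $f$ under $\nu_0$. Given $f$, the variable $X_g$ is then a sum of independent $[0,1]$-valued variables, with mean $\rho_lv\,e_g(f)$. Therefore

$$\begin{aligned}(1-e^{-\eta})\rho_lv\,\mathbb E_{\nu_1}e_g&\le\eta\,\mathbb E_{\nu_1}X_g+\mathrm{KL}(\nu_1\|\nu_0)\\&\le\eta\,\mathbb E_{\nu_2}X_g+\mathrm{KL}(\nu_2\|\nu_0)\\&\le(e^\eta-1)\rho_lv\,\mathbb E_{\nu_2}e_g+2K_p .\end{aligned}$$

The first and third steps follow from (1) and (3). For the second, note that $\nu_1$ and $\nu_2$ have the same marginal on $s$, and that $f$ has law $\pi_g(s)$ given $s$ under $\nu_0$. The step then holds because $F_g(s)$ minimizes $\eta\,\mathbb E_\omega X_g+\mathrm{KL}(\omega\|\pi_g(s))$ over all distributions $\omega$.

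Using $\rho_l\ge1/2$ and $1-e^{-\eta}\ge\eta/2$, we obtain

$$\mathbb E_{\nu_1}e_g\le e^\eta\,\mathbb E_{\nu_2}e_g+8K_p/(\eta v).$$

Let $a_l$ be the sum, over nodes $g$ of depth $l$, of the expectation of $e_g(f)$ for $f\sim F_g(s_g)$. The functions $e_g$ of the children of $p$ sum to $e_p$, and the terms $K_p$ over the nodes $g$ of one level sum to at most $2t$. Hence $a_l\le e^\eta a_{l-1}+16t/(\eta v)$. Since $a_0\le\tau$,

$$a_r\le e^{\alpha/2}\big(\tau+16rt/(\eta v)\big)\le(1+\alpha)\tau+\beta .$$

But $s_i\in B_i$ for every $i$, which forces $a_r>(1+\alpha)\tau+\beta$. $\square$

*Proof of Theorem 3.2.* The sample size follows from the parameters. The rule does not depend on $q$, so each player's failure probability is a polynomial in $q$. The set $C_i$ of mixtures on which it is at most $\delta/k$ is therefore closed. By Lemma 3.3 and the KKM lemma, these sets have a common point. A union bound at that point completes the proof. $\square$

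### 3.3 Centralized Setting

Algorithm 1 may favor different subsamples for different players. To obtain a single predictor, we use a hierarchy of rules that each protect a smaller worst-off fraction of the players than the one before.

If a level fails, the minimax theorem provides a distribution over players on which nearly all of its candidates are bad. We couple several such failures and average these distributions. The average is spread out enough for the previous level to handle, which is a contradiction. A fixed-point argument chooses the mixture so that this averaging works at all levels at once.

Fix $\gamma\le1/6$ and $\alpha,\beta,\delta\in(0,1)$. Set

$$r=\lceil\sqrt{\ln k}\rceil,\quad R=\frac r\gamma k^{1/r},\quad\theta=\frac\gamma r,\quad\eta=\frac{\alpha}{18r},\quad G=\Big\lceil\frac2\eta\Big\rceil,\quad J=\Big\lceil\frac{18R\ln(2k)}{\gamma^2}\Big\rceil .$$

For the levels $l=0,\dots,r$, set

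$$\Lambda_l=(1+5\gamma)R^l,\qquad k_l=\min\Big\{k,\Big\lceil\frac{k}{\gamma\Lambda_l}\Big\rceil\Big\},\qquad t_l=\Big(\frac{100J}{\theta^3}\Big)^{r-l}\frac R\gamma\ln\frac{k+1}{\delta}.$$

Finally, set

$$K_0=t_0+k\ln(G+1),\qquad K_l=Jt_{l-1}\ \ (l\ge1),\qquad v=\Big\lceil\frac{600\,r\max_l\Lambda_lK_l}{\eta\beta}\Big\rceil .$$

---

**Algorithm 2** CENTRALIZED RULE

The level-$l$ rule $\mathcal R_l$ takes $N_l=n_l+v$ records. The first $n_l$ form $S$, and the rest are used for validation. Here

$$n_0=\lceil\Lambda_0(1+\gamma)(m+2K_0/\gamma)\rceil,\qquad n_l=\lceil(N_{l-1}+t_{l-1})/(1-2\theta)\rceil .$$

1. Let $\pi_l(S)$ be the law of the following random predictor.
   - If $l=0$: choose $x$ uniformly from $\{0,1/G,\dots,1\}^k$. Retain a record with tag $i$ if its first seed is at most $x_i$, and run $\mathcal A$.
   - If $l\ge1$: erase each record of $S$ independently with probability $\theta$, and run $\mathcal R_{l-1}$.
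2. Let $\mathcal C_l(S)$ be the set of means of distributions $\omega$ with $\omega\le e^{K_l}\pi_l(S)$.
3. For $T\subseteq[k]$, let $\hat b(T)$ be the fraction of validation records with tag in $T$. Let $\hat a(T,f)$ be the total loss of $f$ on those records, divided by $v$.
4. Output an $f\in\mathcal C_l(S)$ minimizing
$$\hat V_l(f)=\min_{c\ge0}\Big[c+\Lambda_l\max_{|T|\le k_l}\big(\hat a(T,f)-c\,\hat b(T)\big)\Big].$$

**Return** the output of $\mathcal R_r$.

---

**Theorem 3.4.** For every $\gamma>0$ there is a function $\kappa(k)=k^{1+o(1)}$ with the following property. Let $\alpha,\beta,\delta\in(0,1)$ and $t=\kappa(k)\ln\frac{2}{\alpha\delta}$. For every learner $\mathcal A$ that uses $m$ examples, there is a rule that uses

$$N\le(1+\gamma)m+\frac{t}{\alpha\beta}$$

records and returns a single predictor $f$. For all $D_1,\dots,D_k$ and $\tau$ such that $\mathcal A$ is $(\tau,t)$-good, there is a mixture $q$ under which

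$$\Pr\Big[\max_i\mathrm{err}_i(f)\le(1+\alpha)\tau+\beta\Big]\ge1-\delta .$$

Taking $\tau=\epsilon$, $\alpha=\gamma$, and $\beta=\gamma\epsilon$ shows that the overhead tends to $1$ whenever the dimension term in $m$ dominates the terms involving $t$.

For the proof, assume that $\mathcal A$ is $(\tau,2K_0)$-good. We look for $q$ in $\Delta^\gamma=\{q\in\Delta:q_i\ge\gamma/k\text{ for all }i\}$. For such $q$, define

$$W_l=\{w\in\Delta:w\le\Lambda_lq\},\qquad V_l(f)=\max_{w\in W_l}\mathrm{err}_w(f).$$

Since $R^r\ge k/\gamma$, we have $V_r(f)=\max_i\mathrm{err}_i(f)$. We will use that

$$K_l\ge t_l\ge R^{r-l+1}\ln(k+1)/\gamma\ge39. \tag{4}$$

Set $\tau_{-1}=e^\eta\tau$ and $\tau_l=e^{4\eta}\tau_{l-1}+\beta/(4r)$. Call $w\in\Delta$ a *level-$l$ witness* for $S$ if

$$\Pr_{f\sim\pi_l(S)}\big[\mathrm{err}_w(f)\le\tau_{l-1}\big]<e^{-K_l}.$$

This definition does not involve $q$. Say that level $l$ is *sound* at $q$ if the probability that $S\sim P_q^{n_l}$ has a level-$l$ witness in $W_l$ is at most $2e^{-2t_l}$.

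The next two lemmas are proved in Appendix B.

**Lemma 3.5.** If level $l$ is sound at $q\in\Delta^\gamma$, then the output $f$ of $\mathcal R_l$ satisfies $V_l(f)\le\tau_l$, except with probability $e^{-t_l}$.

**Lemma 3.6.** Level $0$ is sound at every $q\in\Delta^\gamma$.

The main step is the following.

**Lemma 3.7.** There is a $q\in\Delta^\gamma$ at which all levels are sound.

*Proof.* **Types.** For $l\ge1$, let $\sigma_l=\gamma^2R^{l-1}/k$. The *type* of $w\in\Delta$ is obtained by rounding each coordinate down to a multiple of $\sigma_l$. Let $Y_l$ be the set of types. Since $1/\sigma_l\le R^{r-l+1}/\gamma$, (4) gives

$$|Y_l|\le(k+1)^{1/\sigma_l}\le e^{t_l}.$$

Let $B_{l,y}$ be the set of samples $S$ that have a level-$l$ witness of type $y$. Because $\pi_l(S)$ has finite support, being a witness is an open condition on $w$. We may therefore pick witnesses from a countable dense subset of the vectors of each type. This makes both $B_{l,y}$ and the choice of witness measurable.

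**The mixture.** The functions $P_q^{n_l}(B_{l,y})$ and $\max_iy_i/q_i$ are continuous on $\Delta^\gamma$. Multiplying two piecewise linear cutoffs gives a continuous $\chi_{l,y}:\Delta^\gamma\to[0,1]$ such that:

- $\chi_{l,y}(q)=1$ if $y\le\Lambda_lq$ and $P_q^{n_l}(B_{l,y})\ge e^{-3t_l}$;
- $\chi_{l,y}(q)>0$ only if $y\le2\Lambda_lq$ and $P_q^{n_l}(B_{l,y})\ge e^{-4t_l}$.

Define

$$u_l(q)=\frac{\sum_{y\in Y_l}\chi_{l,y}(q)\,y}{\max\{1,\sum_{y\in Y_l}\chi_{l,y}(q)\}},\qquad u(q)=(1-2\gamma)u_1(q)+\frac\gamma r\sum_{l=2}^ru_l(q).$$

Then $\|u(q)\|_1\le1-\gamma$. Hence

$$q\mapsto u(q)+\frac{1-\|u(q)\|_1}{k}\,\mathbf 1$$

maps $\Delta^\gamma$ continuously into itself. By Brouwer's theorem it has a fixed point $q$, and $u(q)\le q$. Since $1/(1-2\gamma)\le1+3\gamma$ and $r/\gamma\le R$,

$$u_l(q)\le(1+3\gamma)R^{l-1}q\qquad\text{for }l=1,\dots,r. \tag{5}$$

**The induction.** Level $0$ is sound by Lemma 3.6. Suppose level $l-1$ is sound. We claim that $\chi_{l,y}(q)<1$ for every $y$.

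The claim implies that level $l$ is sound. Indeed, a witness in $W_l$ has a type $y\le\Lambda_lq$, each such $B_{l,y}$ then has probability below $e^{-3t_l}$, and there are at most $e^{t_l}$ types.

Suppose the claim is false. Then $u_l(q)$ is the mean of the distribution on $Y_l$ proportional to $\chi_{l,y}(q)$. Draw $y^1,\dots,y^J$ independently from this distribution. Their $i$-th coordinates lie in $[0,4R^lq_i]$. By (5) and the multiplicative Chernoff bound, the average of these coordinates exceeds $(1+4\gamma)R^{l-1}q_i$ with probability at most $\exp(-\gamma^2J/(18R))\le1/(2k)$. We can therefore fix types satisfying

$$\frac1J\sum_jy^j\le(1+4\gamma)R^{l-1}q,\qquad P_q^{n_l}(B_{l,y^j})\ge e^{-4t_l}\ \text{ for all }j. \tag{6}$$

Apply Lemma 3.1 to these $J$ events, using a tree of depth one. We obtain samples $s_j\in B_{l,y^j}$ and a common subsample $s_0$ such that

$$\mathrm{KL}\big(\mathrm{law}(s_j,s_0)\,\|\,\mathsf M_{1,1-\theta}\big)\le24Jt_l/\theta^3=0.24\,t_{l-1}. \tag{7}$$

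Let $w^j$ be the chosen witness of type $y^j$ for $s_j$. Let $f$ be the output of $\mathcal R_{l-1}$ on $s_0$. We bound the probability that $\mathrm{err}_{w^j}(f)\le\tau_{l-1}$ for some $j$ in two ways.

*It is at most $1/3$.* Under $\mathsf M_{1,1-\theta}$, the predictor $f$ has law $\pi_l(s_j)$ given $s_j$. By the definition of a witness, the event that $s_j\in B_{l,y^j}$ and $\mathrm{err}_{w^j}(f)\le\tau_{l-1}$ then has probability at most $e^{-K_l}$. By (2) and (7), its probability under the coupling is at most

$$\frac{0.24\,t_{l-1}+\ln2}{Jt_{l-1}}\le\frac1{3J}.$$

A union bound over $j$ gives $1/3$.

*It is at least $2/3$.* Under $\mathsf M_{1,1-\theta}$, Lemma 3.5 and the survival bound show that $V_{l-1}(f)>\tau_{l-1}$ with probability at most $2e^{-t_{l-1}}$. By (2), (4), and (7), this event has probability at most $1/3$ under the coupling. Rounding changes the $i$-th coordinate of a witness by at most $\sigma_l\le\gamma R^{l-1}q_i$. So (6) gives $\frac1J\sum_jw^j\in W_{l-1}$. Whenever $V_{l-1}(f)\le\tau_{l-1}$, some $j$ therefore has $\mathrm{err}_{w^j}(f)\le\tau_{l-1}$.

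This contradiction proves the claim. $\square$

*Proof of Theorem 3.4.* Take $q$ from Lemma 3.7. By Lemma 3.5, except with probability $e^{-t_r}\le\delta$, the output satisfies

$$\max_i\mathrm{err}_i(f)\le\tau_r\le e^{(4r+5)\eta}\Big(\tau+\frac{(r+1)\beta}{4r}\Big)\le e^{\alpha/2}\Big(\tau+\frac\beta2\Big)\le(1+\alpha)\tau+\beta .$$

It remains to count records. Since $(1-2\theta)^{-r}\le1+3\gamma$,

$$N_r\le(1+O(\gamma))m+O(K_0/\gamma+rt_0+rv).$$

For fixed $\gamma$, each of $r$, $R$, and $J$ is $k^{o(1)}$. Moreover,

$$t_0\le t_r\cdot k\cdot\big(1900\,r^4\ln(2k)/\gamma^6\big)^r\le k^{1+o(1)}\ln(2/\delta).$$

Thus $K_0\le k^{1+o(1)}\ln\frac2{\alpha\delta}$. For $l\ge1$ we have $t_0\ge R^{l-1}t_{l-1}$, so $\Lambda_lK_l\le2RJt_0$. Hence

$$v\le\frac{k^{1+o(1)}}{\alpha\beta}\ln\frac2{\alpha\delta}.$$

The theorem follows by running Algorithm 2 with a small constant multiple of $\min\{\gamma,1\}$ in place of $\gamma$, and choosing $\kappa$ so that $t$ covers both $2K_0$ and the additive terms. $\square$

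**Corollary 3.8.** Let $\mathcal F$ have VC dimension $d$, and let $\epsilon,\delta\in(0,1)$. There are one-round rules such that every instance has a mixture under which the following hold with probability $1-\delta$.

1. In the realizable case, $O\big((d+k^{1+o(1)}\ln\frac2\delta)/\epsilon\big)$ records yield one deterministic classifier with error at most $\epsilon$ for every player.
2. In the agnostic case, $O\big((d+k^{1+o(1)}\ln\frac2{\epsilon\delta})/\epsilon^2\big)$ records yield one predictor with error at most $\mathrm{OPT}+\epsilon$ for every player.

*Proof.* Apply Theorem 3.4 to the learners of Section 2. For the first part, take $\tau=\epsilon/6$, $\alpha=1/2$, and $\beta=\epsilon/4$. The resulting predictor has error at most $\epsilon/2$, and passing to its majority vote at most doubles the error. For the second part, take $\tau=\mathrm{OPT}+\epsilon/3$, $\alpha=\epsilon/4$, and $\beta=\epsilon/3$. $\square$

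## 4 Sample Complexity Lower Bounds

An allocation that depends on the instance can carry information about the target, so the usual lower bounds do not apply directly. The following bounds take this into account. They hold in the personalized setting, with counts $m_1,\dots,m_k$ of total at most $N$ chosen with full knowledge of the instance. By Section 2, they also apply to mixtures.

**Theorem 4.1.** There is a constant $c>0$ such that, for $\epsilon,\delta\le c$, achieving error at most $\epsilon$ for all players with probability $1-\delta$ has the following costs.

1. If $k\le d/8$, some binary class of VC dimension $d$ requires $N\ge cd/\epsilon$ in the realizable case.
2. If $k\le d$, some realizable multiclass problem requires $N\ge ck\ln(k/\delta)/\epsilon$, although it has an $(\epsilon,t)$-good learner with $m=O((d+t)/\epsilon)$ for every $t$.

*Proof.* **Part 1.** Let $\mathcal F$ consist of the indicators of subsets of $[0,1]$ of size at most $d$. The target is the indicator of $d$ independent uniform points. Every player draws a uniformly chosen target point with probability $8\epsilon$, and a uniform point of $[0,1]$ otherwise.

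Suppose $N\le d/(800\epsilon)$. The players are identical, so all count vectors can be run on one sequence of $N$ examples and one choice of coins. By Markov's inequality, at least $d/2$ target points are unseen with probability at least $49/50$.

Fix a count vector. Let $U$ be the set on which player 1's predictor outputs $1$ with probability at least $1/2$. If its error is at most $\epsilon$, then $U$ has measure at most $4\epsilon$ and misses at most $d/4$ target points. When $d/2$ target points are unseen, $U$ must contain at least $d/4$ of them. The unseen points are conditionally independent and uniform, so this has probability at most $2^d(4\epsilon)^{d/4}$.

There are $\binom{N+k}{k}\le e^d\epsilon^{-k}$ count vectors. The probability that any of them succeeds is therefore at most $1/50+(8\epsilon^{1/8})^d$, which is below $1-\delta$ for small $c$. By averaging, some target defeats every allocation.

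**Part 2.** Take all functions $[d]\cup\{\perp\}\to\mathbb N\cup\{0\}$ that map $\perp$ to $0$, with zero-one loss. The learner that memorizes its sample errs only on unseen points of $[d]$. A union bound over subsets of $[d]$ shows that its error exceeds $\epsilon$ with probability at most $2^de^{-\epsilon m}$.

Let $D_i$ put mass $4\epsilon$ on the point $i$ and the rest on $\perp$. Choose the labels independently and uniformly from $[H]$. Fix a count vector, a player $i$, and a sequence of unlabeled draws that omits the point $i$. The chance that player $i$'s predictor gives weight at least $1/2$ to the correct label of $i$ is at most $2/H$.

The number of such triples is finite and independent of $H$. For large $H$, there is therefore a labeling for which, with probability at least $1-\delta$ over the rule's coins, none of these guesses succeeds. On that instance, the allocation must let every player draw its point with probability at least $1-2\delta$. This implies $\sum_i(1-4\epsilon)^{m_i}\le4\delta$. By convexity, $k(1-4\epsilon)^{N/k}\le4\delta$, so

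$$N\ge\frac{k\ln(k/(4\delta))}{8\epsilon}.\qquad\square$$

For constant $\delta$, Part 1 shows that the realizable bound in Corollary 3.8 is tight when $k\le d^{1-\Omega(1)}$. Part 2 shows that the exponent of $k$ in Theorems 3.2 and 3.4 cannot be reduced. We leave open the exact complexity for binary classes when $k\ge d^{1-o(1)}$.

## References

[1] M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[2] P. Awasthi, N. Haghtalab, and E. Zhao. Open problem: The sample complexity of multi-distribution learning for VC classes. *COLT*, 2023.

[3] A. Blum, N. Haghtalab, R. L. Phillips, and H. Shao. One for one, or all for all: Equilibria and optimality of collaboration in federated learning. *ICML*, 2021.

[4] A. Blum, N. Haghtalab, A. D. Procaccia, and M. Qiao. Collaborative PAC learning. *NeurIPS*, 2017.

[5] O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.

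[6] J. Chen, Q. Zhang, and Y. Zhou. Tight bounds for collaborative PAC learning via multiplicative weights. *NeurIPS*, 2018.

[7] N. Haghtalab, M. I. Jordan, and E. Zhao. On-demand sampling: Learning optimally from multiple distributions. *NeurIPS*, 2022.

[8] N. Haghtalab, O. Montasser, and M. Qiao. Sample-adaptivity tradeoff in on-demand sampling. arXiv:2511.15507, 2025.

[9] S. Hanneke. The optimal sample complexity of PAC learning. *JMLR*, 2016.

[10] B. Knaster, C. Kuratowski, and S. Mazurkiewicz. Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe. *Fundamenta Mathematicae*, 1929.

[11] K. Marton. Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration. *Annals of Probability*, 1996.

[12] E. Mossel, K. Oleszkiewicz, and A. Sen. On reverse hypercontractivity. *GAFA*, 2013.

[13] H. L. Nguyen and L. Zakynthinou. Improved algorithms for collaborative PAC learning. *NeurIPS*, 2018.

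[14] B. Peng. The sample complexity of multi-distribution learning. *COLT*, 2024.

[15] A. D. Procaccia, H. Shao, and I. Shapira. Incentives in federated learning with heterogeneous agents. arXiv:2509.21612, 2025.

[16] R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2000.

[17] S. M. Xie et al. DoReMi: Optimizing data mixtures speeds up language model pretraining. *NeurIPS*, 2023.

[18] Z. Zhang, W. Zhan, Y. Chen, S. S. Du, and J. D. Lee. Optimal multi-distribution learning. *COLT*, 2024.

## A Proof of Lemma 3.1

Let $\mu_j=P^n(\cdot\mid B_j)$, so that $\mathrm{KL}(\mu_j\|P^n)\le L$. Let $h(x)=x\ln x-x+1$. The ratio

$$\frac{h(1+x)}{x^2}=\int_0^1\frac{1-u}{1+ux}\,du$$

is decreasing on $[-1,\infty)$ and lies in $[1/2,1]$ on $[-1,0]$. Consequently,

$$h(x)\ge\theta^2/2\ \text{ for }0\le x\le1-\theta,\qquad\theta\,h\Big(1+\frac{x-1}\theta\Big)\le\frac{2h(x)}\theta\ \text{ for }x\ge1-\theta. \tag{8}$$

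**Construction.** We generate all the partial samples together, one coordinate at a time. Condition on everything generated so far. For a leaf $j$, let $\psi_j$ be the density, with respect to $P$, of the next coordinate under $\mu_j$ given the earlier coordinates of $s_j$. For an internal node $g$ of depth $l$, let

$$E_g=\{z:\psi_j(z)\ge1-\theta\text{ for all leaves }j\text{ below }g\},\qquad\psi_g=\rho_l\mathbf 1_{E_g}.$$

Then $\psi_p\le\psi_g$ whenever $p$ is the parent of $g$.

The root draws its coordinate from the sub-probability density $\psi_{\rm root}$, and takes $*$ with the remaining probability. A child $g$ copies its parent's coordinate if that is not $*$. Otherwise it draws from the sub-probability density $(\psi_g-\psi_p)/(1-\int\psi_p\,dP)$, again taking $*$ with the remaining probability.

By induction down the tree, the coordinate of $g$ has sub-probability density $\psi_g$. In particular $s_j\sim\mu_j$, which proves the first assertion. The pair of coordinates of $(s_g,s_p)$ equals $(z,z)$ with density $\psi_p$, equals $(z,*)$ with density $\psi_g-\psi_p$, and otherwise equals $(*,*)$.

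**One coordinate.** Let $I_j=\int h(\psi_j)\,dP$, let $I=\sum_{j\text{ below }p}I_j$, and let $b=1-P(E_p)$. By (8) and a union bound, $b\le2I/\theta^2$. We show that the conditional law of the pair has divergence at most $6I/\theta^3$ from one coordinate of $\mathsf M_{\rho_l,\rho_{l-1}}$.

If $g$ is internal, we bound the divergence by the $\chi^2$-divergence, which equals

$$\int\frac{(\psi_p-\rho_{l-1})^2}{\rho_{l-1}}dP+\int\frac{(\psi_g-\psi_p-\theta)^2}{\theta}dP+\frac{(\rho_l-\int\psi_g\,dP)^2}{1-\rho_l}.$$

Both integrands vanish on $E_p$, and $1-\rho_l\ge\theta$. So the sum is at most $b+b/\theta+b^2/\theta\le3b/\theta\le6I/\theta^3$.

If $g=j$ is a leaf, the divergence equals

$$\int\Big[(1-\theta)\,h(\mathbf 1_{E_p})+\theta\,h\Big(\frac{\psi_j-\psi_p}{\theta}\Big)\Big]dP .$$

On $E_p$, the integrand is at most $2h(\psi_j)/\theta$ by (8). Outside $E_p$, it equals $h(\psi_j)+\psi_j\ln(1/\theta)$. This is at most $(h(\psi_j)+2)/\theta$, because $x\le h(x)+2$ and $1+\ln(1/\theta)\le1/\theta$. The integral is therefore at most $(2I_j+2b)/\theta\le6I/\theta^3$.

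**All coordinates.** By convexity, conditioning on the whole history, instead of only the history of $(s_g,s_p)$, can only increase the expected conditional divergence. The chain rule thus bounds the divergence in the second assertion by the sum of $6\,\mathbb EI/\theta^3$ over all coordinates. By the chain rule again, $\mathbb EI_j$ sums to $\mathrm{KL}(\mu_j\|P^n)\le L$. The total is at most $6|p|L/\theta^3$. $\square$

## B Omitted Proofs from Section 3.3

### B.1 Proof of Lemma 3.5

**A good candidate exists.** Suppose $S$ has no witness in $W_l$. For each $w\in W_l$, condition $\pi_l(S)$ on the event $\mathrm{err}_w\le\tau_{l-1}$. The mean of the result lies in $\mathcal C_l(S)$ and has $\mathrm{err}_w\le\tau_{l-1}$. The error is bilinear in $(w,\omega)$, and both variables range over polytopes. The minimax theorem gives

$$\min_{f\in\mathcal C_l(S)}V_l(f)\le\tau_{l-1}. \tag{9}$$

**A formula for $V_l$.** Let $a(T,f)=\sum_{i\in T}q_i\,\mathrm{err}_i(f)$ and $b(T)=\sum_{i\in T}q_i$. These are the expectations of $\hat a$ and $\hat b$. We claim that

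$$V_l(f)=\min_{c\ge0}\Big[c+\Lambda_l\max_{|T|\le k_l}\big(a(T,f)-c\,b(T)\big)\Big]. \tag{10}$$

A maximizing $w\in W_l$ is obtained by giving players weight $\Lambda_lq_i$, in decreasing order of error, until the total reaches one. Since $q_i\ge\gamma/k$, its support has size at most $k_l$. For any $c$, taking $T=\{i:w_i>0,\ \mathrm{err}_i(f)>c\}$ shows that the bracket is at least $V_l(f)$. Equality holds when $c$ is the smallest error on the support of $w$. This proves (10).

Because $a\le b$ and $\hat a\le\hat b$, the minima in (10) and in $\hat V_l$ are attained at some $c\in[0,1]$.

**Validation.** Fix $S$. For each $T$ with $|T|\le k_l$ and each sign, (3) and Markov's inequality show that, except with probability $e^{-4t_l}$,

$$\mathbb E_{f\sim\pi_l(S)}\exp\big(\pm\eta v\,\hat a(T,f)-(e^{\pm\eta}-1)v\,a(T,f)\big)\le e^{4t_l}.$$

The same holds for $\hat b$ and $b$. Since $k_l\le2R^{r-l}$, (4) shows that there are at most $(k+1)^{k_l}\le e^{t_l}$ sets $T$. So all these inequalities hold together, except with probability $4e^{-3t_l}\le e^{-2t_l}$.

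On that event, Jensen's inequality and the constraint $\omega\le e^{K_l}\pi_l(S)$ bound each exponent by $K_l+4t_l\le5K_l$, for every $f\in\mathcal C_l(S)$. With $\xi=10K_l/(\eta v)$, it follows that

$$\hat a\le e^\eta a+\xi,\qquad a\le e^\eta\hat a+\xi,$$

and likewise for $\hat b$ and $b$. For $c\in[0,1]$, these inequalities give

$$\hat a-e^{2\eta}c\,\hat b\le e^\eta(a-c\,b)+3\xi .$$

The maximum in (10) is nonnegative, since $T$ may be empty. Hence $\hat V_l\le e^{2\eta}V_l+3\Lambda_l\xi$ on $\mathcal C_l(S)$. By symmetry, $V_l\le e^{2\eta}\hat V_l+3\Lambda_l\xi$. Together with (9), this shows that the minimizer of $\hat V_l$ satisfies

$$V_l(f)\le e^{4\eta}\tau_{l-1}+15\Lambda_l\xi\le e^{4\eta}\tau_{l-1}+\frac\beta{4r}=\tau_l .$$

The total failure probability is at most $3e^{-2t_l}\le e^{-t_l}$. $\square$

### B.2 Proof of Lemma 3.6

Consider a grid point $x$ whose retention probability $p_x=\sum_ix_iq_i$ is at least $1/\Lambda_0$. The retained examples are i.i.d. from the mixture $w^x$ with $w^x_i=x_iq_i/p_x$. By (3) and $1-e^{-\gamma}\ge\gamma/(1+\gamma)$, fewer than $m$ are retained with probability at most

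$$\exp\big(\gamma m-(1-e^{-\gamma})n_0/\Lambda_0\big)\le e^{-2K_0}.$$

Since $\mathcal A$ is $(\tau,2K_0)$-good, its output $f_x$ satisfies $\mathrm{err}_{w^x}(f_x)\le\tau$, except with probability $2e^{-2K_0}$. This holds for all such $x$ at once, except with probability $2(G+1)^ke^{-2K_0}\le2e^{-2t_0}$.

On that event, take any $w\in W_0$, and round each $w_i/(\Lambda_0q_i)$ up to a grid value $x_i$. Then $1/\Lambda_0\le p_x\le1/\Lambda_0+1/G$, so

$$w\le\Lambda_0p_x\,w^x\le(1+\eta)w^x .$$

Hence $\mathrm{err}_w(f_x)\le e^\eta\tau=\tau_{-1}$. The grid point $x$ is chosen with probability $(G+1)^{-k}\ge e^{-K_0}$, so $w$ is not a witness. $\square$
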